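# A TAIL CRITERION FOR DIRECT SEARCHES TO IDENTIFY THE BEST STEP OF A DISCONTINUOUS FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract:** A directional direct-search method can approach a discontinuity along a step of the objective function that is not the lowest one. The known remedies keep sampling a ball of fixed radius. We ask when polling alone prevents this, if the poll vectors are drawn from a fixed, radially nonincreasing density and scaled by the step size.

We give a condition on the tail of the density under which, almost surely, the limit of the function values is at most the approximate lower limit of the function at every refined point. The function need only be Borel and bounded below, with a bounded initial level set. For a standard instance of the method (orthogonal poll sets, quadratic sufficient decrease, doubling and halving of the step size) the condition is also necessary, already for two convex steps. Among Student laws it holds exactly for those with tails heavier than Cauchy's.

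In that instance, every law with finite mean can miss the jump between a cubic and a linear step. The Cauchy law can miss a jump between two convex steps. On convergent runs it almost surely does not miss an interior jump between two analytic steps whose lower one has positive lower density.

**Keywords:** Direct-search methods, discontinuities, random polling, heavy tails, approximate limits, directionally Lipschitzian functions.

**AMS Subject Classification:** 90C56, 90C30, 49J52.

## 1. Introduction

We study direct-search methods (DSM) of directional type for the problem

$$\min\ f(x)\quad\text{s.t.}\quad x\in\Omega, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ may be discontinuous. Such a method polls points $x_k+\alpha_kd$ around the current iterate, moves when it finds enough decrease, and otherwise reduces the step size $\alpha_k$.

Vicente and Custódio [13] proved that Rockafellar's upper subderivative is nonnegative along suitable limit directions at a limit point $x_*$ of such a method. One of their hypotheses is

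$$\lim_k f(x_k)=f(x_*). \tag{2}$$

For a lower semicontinuous function made of several branches, or steps, (2) says that the iterates end up on the locally best one. It is argued in [13] that (2) holds when there are two steps, and the case of more steps is left open.

Audet, Bouchet, and Bourdin [1] refuted the two-step claim with a one-dimensional example driven by a search step. They recovered (2) by adding a step that samples a ball of constant radius at every iteration. Their later covering step [2] even yields local minimizers, when each continuity set lies in the closure of its interior. Greenstein and Hallak [7] use fixed-radius exploration to obtain directional stationarity for Lipschitz, directionally differentiable functions. All these arguments rely on trial steps that do not shrink with $\alpha_k$.

This leaves a question about the poll step itself. Suppose that every trial step is $\alpha_k$ times a random vector with a fixed isotropic law. *For which laws does (2) hold almost surely?* We answer this for radially nonincreasing densities $p(\|d\|)$. The criterion is

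$$\mathbb E\big[\|d\|\,;\ \|d\|\le t\big]\ \le\ C\,t^{n+1}p(t)\qquad\text{for some } C \text{ and all } t\ge1. \tag{T}$$

Roughly, (T) says that the iterates cannot cover a distance in short moves without a comparable chance of polling that far in one move. For Borel functions that are bounded below and have a bounded initial level set, we prove the following.

- Under (T), almost surely, $\lim f(x_k)$ is at most the approximate lower limit of $f$ at every refined point $x_*$. Hence (2) holds if $f$ is lower semicontinuous at $x_*$ and either tends to $f(x_*)$ along a set of positive upper density or is directionally Lipschitzian there. The number of steps plays no role.
- If, in addition, $f$ is lower semicontinuous and semialgebraic, then a directionally Lipschitzian refined point with dense refining directions is Fréchet stationary.
- For the standard instance defined in Section 2, (T) is necessary. Whenever it fails, there is a function with two convex Lipschitz steps on which, from suitable starts, (2) fails with probability arbitrarily close to one.
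- The Cauchy law just fails (T). Still, on convergent runs of the standard instance, it identifies the better of two analytic steps at an interior point where that step has positive lower density.

These conclusions are weaker than the local minimality of [2], but they need neither an additional step nor a fixed radius. The method stays local: on smooth strongly convex functions, with a Student law, all poll points of the standard instance converge geometrically to the minimizer.

Random polling for smooth functions was analyzed in [6], and its failure with too few directions in [9]. Our counterexamples poll along positive spanning sets, so their mechanism is different. Glasmachers [5] studied the Gaussian (1+1) evolution strategy on measurable functions through the volumes of sublevel sets. Cauchy steps have long been used in heuristics [12]. Our threshold has an analogue in probability: a stable process whose jumps out of a bounded Lipschitz domain are suppressed reaches the boundary in finite time exactly when its index exceeds one [3]. Here the objective function also suppresses jumps inside the domain, and it controls their scale.

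Section 2 describes the algorithm, and Section 3 studies its poll step. Section 4 proves that (T) is sufficient and Section 5 that it is necessary, with the counterexample analyzed in an appendix. Section 6 treats the Cauchy law, and Section 7 contains final remarks.

## 2. Algorithmic framework

We set $f=+\infty$ outside $\Omega$. All properties of $f$ refer to this extreme barrier function.

**Assumption 2.1.** *The function $f$ is Borel and bounded below, $f(x_0)<+\infty$, and $\{x:f(x)\le f(x_0)\}$ is bounded.*

This assumption is in force throughout. The *poll law* is the law of a random vector $d$ with density $p(\|d\|)$, where $p:(0,\infty)\to[0,\infty)$ is nonincreasing. We write

$$R=\|d\|,\qquad \mu(t)=\mathbb E[R\,;\,R\le t].$$

The function $\bar\rho$ is either zero or a forcing function, that is, positive, continuous, nondecreasing, and $o(t)$ as $t\downarrow0$. The following is [13, Algorithm 2.1] with random polling and no search step.

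**Algorithm 2.1 (Direct search with random polling).**

**Initialization.** Fix $x_0$, $\alpha_0>0$, $0<\beta_1\le\beta_2<1\le\gamma$, and an integer $m\ge1$.

**For** $k=0,1,2,\dots$

1. **Poll set:** Draw $d_k^1,\dots,d_k^m$, each having the poll law conditionally on the past. They need not be independent of one another. Form $D_k$ from these and, optionally, finitely many vectors of norm at most one.
2. **Poll step:** Go through $D_k$, starting with $d_k^1$. At the first $d$ with $f(x_k+\alpha_kd)<f(x_k)-\bar\rho(\alpha_k)$, set $x_{k+1}=x_k+\alpha_kd$ (a success). If there is none, set $x_{k+1}=x_k$ (a failure).
3. **Step size update:** Take $\alpha_{k+1}\in[\alpha_k,\gamma\alpha_k]$ after a success and $\alpha_{k+1}\in[\beta_1\alpha_k,\beta_2\alpha_k]$ after a failure.

All choices are assumed measurable. We write $\mathcal F_k$ for the past before iteration $k$, and $\mathbb P_k,\mathbb E_k$ for conditioning on it. We also set $f_*=\lim_kf(x_k)$.

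**Definition 2.1.** *The standard instance uses $D_k=R_k[Q_k\ \ {-Q_k}]$, where the $R_k$ are copies of $R$, the $Q_k$ are uniformly distributed orthogonal matrices, and all are independent. It takes $\bar\rho(t)=t^2$, doubles $\alpha_k$ after a success, and halves it after a failure.*

This instance makes sense for any positive random variable $R$. The case $R=1$ gives poll sets of the form used in the experiments of [13].

**Definition 2.2.** *A point $x_*$ is refined if $(x_k,\alpha_k)\to(x_*,0)$ along a subsequence. A refining direction for $x_*$ is a limit of unit vectors $v_k\in D_k$ along such a subsequence consisting of failures.*

If $\bar\rho$ is a forcing function, then $\bar\rho(\alpha_k)$ is summable over the successes, and the update rule gives $\alpha_k\to0$. Every limit point is then refined.

We use two standard martingale facts [8, Chapter 2]. Let $Y_k\ge0$ be $\mathcal F_{k+1}$-measurable.

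- **(BC)** Almost surely, $\sum\mathbb E_kY_k<\infty$ implies $\sum Y_k<\infty$. The converse holds if $Y_k\le1$.
- **(LLN)** If $Y_k\le1$, then $\sum_{i<k}(Y_i-\mathbb E_iY_i)=o(k)$ almost surely.

We also use the usual descent estimate. If $\nabla g$ is $L$-Lipschitz and $u$ is a unit vector, then for $s>0$

$$-u^\top\nabla g(x)\ge\frac{\|\nabla g(x)\|}{\sqrt n}\quad\Longrightarrow\quad g(x)-g(x+su)\ge s\Big(\frac{\|\nabla g(x)\|}{\sqrt n}-\frac{Ls}2\Big). \tag{3}$$

Some column of $[Q_k\ \ {-Q_k}]$ always satisfies the premise.

Balls $B(z,r)$ are open, $|A|$ is Lebesgue measure, and $\omega_n=|B(0,1)|$. The upper and lower densities of $A$ at $x$ are the upper and lower limits of $|A\cap B(x,r)|/|B(x,r)|$ as $r\downarrow0$. The constant $C$ may change from line to line.

## 3. Behavior of the poll step

### 3.1. The tail condition

The Student law with parameter $\nu>0$ has $p(t)$ proportional to $(1+t^2)^{-(n+\nu)/2}$, and $\nu=1$ is the Cauchy law. For large $t$, $\mu(t)$ has order $t^{1-\nu}$, $\log t$, or $1$ according as $\nu<1$, $\nu=1$, or $\nu>1$. Thus (T) holds exactly when $\nu<1$.

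In general, monotonicity of $p$ gives $\mu(2t)\ge\mu(t)\ge\frac{n\omega_n}{n+1}t^{n+1}p(t)$. So (T) implies

$$p(t)\le C\,p(2t),\qquad t\ge1. \tag{4}$$

### 3.2. Approaching a ball

For $B=B(z,r)$ define

$$\psi_B(x,\alpha)=\Big(1-\frac{\|x-z\|}{10r}-\frac{\alpha}{\beta_1r}\Big)_+ .$$

This function increases when the iterates approach $B$, or when the step size shrinks near $B$. Under (T), its expected gain is controlled by the probability of polling any fixed fraction of $B$.

**Proposition 3.1.** *Let (T) hold, and let $A\subset B=B(z,r)$ be a Borel set with $|A|\ge\delta|B|$, where $\delta>0$. Then*

$$\mathbb E_k\big(\psi_B(x_{k+1},\alpha_{k+1})-\psi_B(x_k,\alpha_k)\big)_+\ \le\ \frac C\delta\,\mathbf 1_{\{\alpha_k<r\}}\,\mathbb P_k(x_k+\alpha_kd_k^1\in A),$$

*where $C$ depends only on $n,m,p$, and $\beta_1$.*

*Proof:* If $\alpha_k\ge r$, then $\alpha_{k+1}\ge\beta_1r$ and the left side vanishes. Let $\alpha_k<r$, and put $t=r/\alpha_k>1$ and $s=\|x_k-z\|/\alpha_k$. Since $p$ is nonincreasing,

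$$\mathbb P_k(x_k+\alpha_kd_k^1\in A)\ge\delta\,\omega_nt^np(s+t).$$

It therefore suffices to bound the left side by $Ct^np(s+t)$. Note that a positive increment requires $x_{k+1}\in B(z,10r)$.

Suppose that $s\ge20t$. Reaching $B(z,10r)$ takes a move longer than $\alpha_k$, hence one along some $d_k^i$. The increment is at most one, so by (4) its expectation is at most

$$m\,\omega_n(10t)^np(s/2)\le Ct^np(2s)\le Ct^np(s+t).$$

Suppose that $s<20t$. A positive increment requires $\|x_{k+1}-x_k\|<30r$, and it is at most $\|x_{k+1}-x_k\|/(10r)+\alpha_k/(\beta_1r)$. Using $\mu(30t)\ge\mu(1)>0$ and (T), its expectation is at most

$$\frac{1+m\,\mu(30t)}{10t}+\frac1{\beta_1t}\le C\,\frac{\mu(30t)}t\le Ct^np(30t)\le Ct^np(s+t).\qquad\blacksquare$$

### 3.3. Locality

Heavy tails do not force the poll points to fill a neighborhood of the limit, as a covering step does. The following linear convergence result, of a familiar type, shows this.

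**Proposition 3.2.** *Let $f$ be strongly convex on $\mathbb R^n$ with Lipschitz gradient. In the standard instance with any Student law, almost surely, all poll points converge geometrically to the minimizer.*

*Proof:* By the Borel–Cantelli lemma, $R_k\le k^{2/\nu}$ eventually. It suffices to show that $\lambda_k=(f(x_k)-\min f)^{1/2}$ and $\alpha_k$ decay geometrically. This is clear if some $\lambda_k$ is zero. Otherwise put $\ell_k=\log_2(\lambda_0/\lambda_k)$.

Since $\|\nabla f(x_k)\|\ge\lambda_k/C$, estimate (3) gives $\kappa\in(0,1)$ such that an iteration with $\alpha_k\le\kappa\lambda_k$ succeeds with conditional probability at least $3/4$. Call a success *large* if $\alpha_k>\kappa\lambda_k/4$. It multiplies $\lambda_k^2$ by at most $1-\kappa^2/16$, so at most $C\ell_k$ large successes precede iteration $k$.

Consider $(\log_2(2\alpha_k/(\kappa\lambda_k)))_+$. It never rises at a failure, and it drops by one at a failure with $\alpha_k>\kappa\lambda_k$. At a success it rises by at most $\ell_{k+1}-\ell_k$, plus one if the success is large. Hence at most $C(1+\ell_k)$ iterations $i<k$ have $\alpha_i>\kappa\lambda_i$.

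By (LLN), at most $k/4+o(k)+C\ell_k$ of the first $k$ iterations fail. Since $\alpha_k\to0$, eventually at least $k/2$ of them fail. Thus $\liminf\ell_k/k>0$. Finally, a success requires $\alpha_k<\lambda_k$ and a failure halves $\alpha_k$, so $\alpha_k$ also decays geometrically. ∎

## 4. Results for heavy tails

### 4.1. Borel functions

**Theorem 4.1.** *Let (T) hold and fix $c\in\mathbb R$. Almost surely on the event $\{f_*\ge c\}$, every refined point $x_*$ of Algorithm 2.1 satisfies*

$$\lim_{r\downarrow0}\ \frac{|\{x\in B(x_*,r):f(x)<c-\bar\rho(r)\}|}{|B(x_*,r)|}=0. \tag{5}$$

*Proof:* The point $x_*$ depends on the whole run, so we treat all candidates at once by a covering argument. Fix $\delta>0$. For a ball $B$ of radius $r$, let $A_B=\{x\in B:f(x)<c-\bar\rho(r)\}$, and call $B$ *rich* if $|A_B|\ge\delta|B|$. Let $\tau=\inf\{k:f(x_k)<c\}$, so that $\{f_*\ge c\}=\{\tau=\infty\}$.

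Fix an integer $K$ and put $\epsilon=\beta_1^K\alpha_0$. By the Vitali covering lemma, there are countably many disjoint rich balls $B_i=B(z_i,r_i)$, with $r_i\le\epsilon$, such that the balls $B(z_i,5r_i)$ cover every rich ball of radius at most $\epsilon$. This family is deterministic. Set

$$u_k=\sup_i\psi_{B_i}(x_k,\alpha_k),$$

with $u_k=0$ if the family is empty. Since $\alpha_K\ge\epsilon$, we have $u_K=0$.

Suppose that $\tau>k$, $\alpha_k<r_i$, and $x_k+\alpha_kd_k^1\in A_{B_i}$. The value of $f$ at this point is less than $c-\bar\rho(r_i)\le f(x_k)-\bar\rho(\alpha_k)$. The point is therefore accepted, and $\tau=k+1$. Since the sets $A_{B_i}$ are disjoint, summing Proposition 3.1 over $i$ gives

$$\mathbb E_k(u_{k+1}-u_k)_+\le\frac C\delta\,\mathbb P_k(\tau=k+1)\qquad\text{on }\{\tau>k\}.$$

Summing over $k$, we obtain

$$\mathbb E\sum_{k\ge K}\mathbf 1_{\{\tau>k\}}(u_{k+1}-u_k)_+\le\frac C\delta\,\mathbb P(K<\tau<\infty). \tag{6}$$

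Consider now a run with $\tau=\infty$ and a refined point $x_*$ at which the upper limit of the ratio in (5) exceeds $\delta$. There are arbitrarily small rich balls centered at $x_*$. Thus $x_*\in B(z_i,5r_i)$ for some $i$, and $\psi_{B_i}(x_*,0)>1/2$. It follows that $u_k>1/2$ for some $k>K$, so the sum in (6) exceeds $1/2$.

By Markov's inequality, these runs lie in an event of probability at most $(2C/\delta)\,\mathbb P(K<\tau<\infty)$. This tends to zero as $K\to\infty$. Taking $\delta=1/2,1/3,\dots$ completes the proof. ∎

The *approximate lower limit* of $f$ at $x$ is

$$f_{\rm ap}(x)=\sup\{c:\ \{f<c\}\text{ has upper density zero at }x\}.$$

**Corollary 4.1.** *Under (T), almost surely, $f_*\le f_{\rm ap}(x_*)$ at every refined point.*

*Proof:* Apply Theorem 4.1 to all rational $c$. If $c'<c\le f_*$, then $c'<c-\bar\rho(r)$ for small $r$. So $\{f<c'\}$ has density zero at $x_*$. ∎

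### 4.2. Steps and directionally Lipschitzian functions

Let $f$ be finite and lower semicontinuous at $x$. Write $x'\to_fx$ when $x'\to x$ and $f(x')\to f(x)$. Following [11, 13], define

$$f^\uparrow(x;v)=\lim_{\epsilon\downarrow0}\ \limsup_{x'\to_fx,\ t\downarrow0}\ \inf_{\|v'-v\|<\epsilon}\frac{f(x'+tv')-f(x')}t,$$

$$f^{\circ\circ}(x;v)=\limsup_{x'\to_fx,\ v'\to v,\ t\downarrow0}\frac{f(x'+tv')-f(x')}t.$$

The function is *directionally Lipschitzian at $x$* if $f^{\circ\circ}(x;v)<+\infty$ for some $v$. Equivalently, for some $v$ and some $L,\epsilon>0$,

$$f(x'+tv')\le f(x')+Lt \tag{7}$$

whenever $t>0$ and $t$, $\|x'-x\|$, $|f(x')-f(x)|$, and $\|v'-v\|$ are all less than $\epsilon$.

**Corollary 4.2.** *Let (T) hold. Almost surely, (2) holds at every refined point $x_*$ where $f$ is lower semicontinuous and one of the following is true:*

1. *$f(x)\to f(x_*)$ as $x\to x_*$ within a Borel set of positive upper density at $x_*$;*
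2. *$f$ is directionally Lipschitzian at $x_*$.*

*Proof:* Lower semicontinuity gives $f(x_*)\le f_*$. In both cases $\{f<c\}$ has positive upper density at $x_*$ for every $c>f(x_*)$; in the second case use (7) with $x'=x_*$. Thus $f_*\le f_{\rm ap}(x_*)\le f(x_*)$. ∎

The first case applies if $f$ is continuous on the step containing $x_*$ and that step contains a truncated open cone with vertex $x_*$. The other steps may have any number and shape. An example is the four-step function $f_5$ of [13, Section 6]. The second case shows that, for our algorithm, hypothesis (2) of [13, Theorem 4.1] follows almost surely from the other hypotheses of that theorem.

Because Theorem 4.1 allows $c=f_*$, it also improves the type of stationarity. We need two known results.

- The function $f^\uparrow(x;\cdot)$ has a convex epigraph. If $f$ is directionally Lipschitzian at $x$, then $\{v:f^\uparrow(x;v)<+\infty\}$ has nonempty interior, and $f^\uparrow(x;\cdot)=f^{\circ\circ}(x;\cdot)$ on that interior [11, Theorems 2 and 3].
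- A lower semicontinuous semialgebraic function takes finitely many values on its Clarke critical points, which are the points where $f^\uparrow(x;\cdot)\ge0$ [4, Corollary 9].

**Theorem 4.2.** *Let (T) hold, and let $f$ be lower semicontinuous and semialgebraic. Almost surely, the following holds at every refined point $x_*$. If $f$ is directionally Lipschitzian at $x_*$ and the refining directions for $x_*$ are dense in the unit sphere, then (2) holds and $x_*$ is Fréchet stationary:*

$$\liminf_{x\to x_*,\ x\ne x_*}\frac{f(x)-f(x_*)}{\|x-x_*\|}\ge0.$$

*Proof:* Corollary 4.2 gives (2). We now argue as in [13]. At a failure, $f(x_k+\alpha_kv_k)-f(x_k)\ge-\bar\rho(\alpha_k)$ for all $v_k\in D_k$, so $f^{\circ\circ}(x_*;v)\ge0$ for every refining direction $v$. These directions form a closed set, so $f^{\circ\circ}(x_*;\cdot)\ge0$ everywhere by homogeneity.

Hence $f^\uparrow(x_*;\cdot)\ge0$ on the interior of its domain, and by convexity everywhere. Thus $c=f(x_*)=f_*$ belongs to a finite deterministic set. We may assume that the conclusion of Theorem 4.1 holds for each element of this set.

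Suppose that $y_i\to x_*$ and $f(y_i)\le c-2\kappa t_i$, where $t_i=\|y_i-x_*\|>0$ and $\kappa>0$. By lower semicontinuity, $f(y_i)\to c$. For large $i$, apply (7) with $x'=y_i$ and $t=\kappa t_i/L$. It shows that $f\le c-\kappa t_i$ on a ball of radius $\epsilon\kappa t_i/L$. This ball lies in $B(x_*,Mt_i)$, with $M$ independent of $i$. Since $\bar\rho(Mt_i)=o(t_i)$, this contradicts (5). ∎

The density hypothesis can be enforced at every refined point approached along failures. It suffices to append to $D_k$ an initial segment of a fixed dense sequence of unit vectors, whose length tends to infinity however slowly.

## 5. Results for lighter tails

Let $\Omega$ be the closed unit ball. Let $\phi:[0,1]\to\mathbb R$ be convex, strictly increasing, and Lipschitz, with $\phi(0)=0$. On $\Omega$ define

$$f_\phi(x)=\begin{cases}\phi(e_1^\top x)&\text{if }e_1^\top x>0,\\ e_1^\top x-1&\text{if }e_1^\top x\le0.\end{cases} \tag{8}$$

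This function is lower semicontinuous and has two convex Lipschitz steps separated by a hyperplane.

**Theorem 5.1.** *Consider the standard instance, and suppose that either*

1. *$R$ is any positive random variable with $\mathbb ER<\infty$, or*
2. *the poll law violates (T).*

*Then there is a function (8) with the following property. For each $\epsilon>0$ there are $x_0$ and $\alpha_0$ such that, with probability at least $1-\epsilon$, the iterates converge to a point $x_*\in\operatorname{int}\Omega$ with*

$$\lim_kf_\phi(x_k)=0>-1=f_\phi(x_*).$$

*In the first case one can take $\phi(y)=y^3/3$.*

The limit is not stationary, since $f_\phi^\uparrow(x_*;-e_1)=-1$. The proof is given in the Appendix. Its idea is that sufficient decrease keeps $\alpha_k$ comparable to the slope of $\phi$. We choose the slopes so that the iterates travel at scales where (T) fails badly.

**Corollary 5.1.** *For the standard instance with a radially nonincreasing density, the following are equivalent:*

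1. *Condition (T) holds.*
2. *For all $f$, $x_0$, and $\alpha_0$ satisfying Assumption 2.1, almost surely $f_*\le f_{\rm ap}(x_*)$ at every limit point.*
3. *For all functions (8), all $x_0\in\Omega$, and all $\alpha_0$, almost surely (2) holds at every limit point.*

*Proof:* Corollary 4.1 gives $1\Rightarrow2$. Each step of (8) is a convex set with nonempty interior, so it has positive density at each of its points. Hence $(f_\phi)_{\rm ap}\le f_\phi$, and lower semicontinuity gives $2\Rightarrow3$. Theorem 5.1 gives $3\Rightarrow1$. ∎

## 6. Results for the Cauchy law

In this section we consider the standard instance with the Cauchy law. By Theorem 5.1 it can miss a jump. We show that it can do so only by converging extremely slowly.

Here $\mathbb P(R>t)\le C/t$, and $\mu(t)\le C\log t$ for $t\ge2$. For $\mathcal F_k$-measurable weights $w_k\ge0$, almost surely,

$$\sum_k w_k<\infty\quad\Longrightarrow\quad w_kR_k\to0\ \text{ and }\ \sum_{k\ge2}\frac{w_kR_k}{\log k}<\infty. \tag{9}$$

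The first claim follows from (BC) and $\mathbb P_k(w_kR_k>\epsilon)\le Cw_k/\epsilon$. For the second, note that $R_k\le k^2$ eventually, and apply (BC) with $\mathbb E_k[w_kR_k;R_k\le k^2]\le Cw_k\log k$.

**Proposition 6.1.** *Almost surely the following holds. If $x_k\to x_*$ and $\{f<c\}$ has positive lower density at $x_*$ for some $c<f_*$, then $\sum\alpha_k<\infty$ and $k^\delta\|x_k-x_*\|\to\infty$ for every $\delta>0$.*

*Proof:* By countability we may fix rational numbers $c$ and $\sigma>0$, put $A=\{f<c\}$, and work on the event that $f_*>c$ and the iterates converge to a point of

$$Z=\{z:\ |A\cap B(z,r)|\ge\sigma r^n\text{ for all }r\le\sigma\}.$$

Let $s_k=\operatorname{dist}(x_k,Z)+\alpha_k$ and $w_k=\alpha_k/s_k$. On this event $s_k\to0$. Some $z\in Z$ lies within $s_k$ of $x_k$. When $s_k\le\sigma$, considering $A\cap B(z,s_k)$ gives

$$\mathbb P_k(x_k+\alpha_kd_k^1\in A)\ge\sigma w_k^{-n}p(2/w_k)\ge\sigma w_k/C.$$

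Once $\alpha_k^2<f_*-c$, such a poll point would be accepted, contradicting $f_*>c$. Hence $\sum w_k<\infty$ by (BC), and so $\sum\alpha_k<\infty$.

Next, $s_{k+1}\ge s_k(1-w_k(1+R_k))$. By (9) and Kronecker's lemma,

$$\log(1/s_k)\le O(1)+2\sum_{i<k}w_i(1+R_i)=o(\log k).$$

Since $\|x_k-x_*\|\ge(1-w_k)s_k$, the result follows. ∎

With only two steps, a run that misses the lower one sees a single smooth function. If that function is analytic, the run converges too fast for Proposition 6.1.

**Theorem 6.1.** *Let $g$ and $h$ be real analytic on $\mathbb R^n$, and let $f=h$ on a Borel set $S\subset\Omega$ and $f=g$ on $\Omega\setminus S$. For the standard instance with the Cauchy law, almost surely the following holds. If $x_k\to x_*\in\operatorname{int}\Omega$, $h(x_*)<g(x_*)$, and $S$ has positive lower density at $x_*$, then $f(x_k)\to h(x_*)$.*

*Proof:* Suppose not. Then $f_*=g(x_*)$, and $f(x_k)=g(x_k)$ for large $k$. Also $f\le g$ near $x_*$, so (3) bounds the decrease of $f$ at nearby poll points from below.

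Proposition 6.1 applies. In particular the iterates are not eventually constant, so $\Delta_k=f(x_k)-f_*>0$. Put $G_k=\|\nabla g(x_k)\|$. The Łojasiewicz gradient inequality [10] gives $\theta\in(0,1)$ with $G_k\ge\Delta_k^\theta$ for large $k$. Let $L$ be a Lipschitz constant of $\nabla g$ on a ball containing the unit neighborhood of the initial level set.

We first show that

$$\Delta_k=O(k^{-1/4}). \tag{10}$$

By (3), a sufficiently late iteration $i$ succeeds if

$$G_i\ge i^{-1/4},\qquad\alpha_i\le i^{-1/2},\qquad i^{-1/8}\le R_i\le i^{1/8}.$$

The last two conditions fail for only $o(k)$ indices $i\le k$, by $\sum\alpha_i<\infty$ and (LLN). If the first held for all $i\in[k/4,k]$, at most $k/4+o(k)$ of the first $k$ iterations would fail. For large $k$ this is incompatible with $\alpha_k\to0$. So some $i\in[k/4,k]$ has $\Delta_k\le\Delta_i\le G_i<i^{-1/4}$, which proves (10).

Choose a rational $\delta>0$ with $\theta+4\delta<1$, and put $\kappa=1/(\sqrt n(L+2))$. Let $I_k$ be the indicator of the event $f(x_k)-f(x_{k+1})\ge\kappa\alpha_kG_k$. Summing over large $k$ and using (10),

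$$\sum_k I_kk^\delta\alpha_k\le C\sum_k(\Delta_k-\Delta_{k+1})\Delta_k^{-\theta-4\delta}<\infty.$$

Let $k$ be large, with $\alpha_k\le\kappa G_k$. With a fixed positive conditional probability, $R_k\in[1,2]$ and $d_k^1/R_k$ satisfies the premise of (3). The first poll point then gives a decrease of at least $2\kappa\alpha_kG_k>\alpha_k^2$, so $I_k=1$. Applying (BC) to $I_k\min\{1,k^\delta\alpha_k\}$ shows that $k^\delta\alpha_k$ is summable over these iterations.

Every success with $\alpha_k>\kappa G_k$ has $I_k=1$. Thus $k^\delta\alpha_k$ is summable over all successes. It is then summable over all iterations, because failures halve the step size. Now (9), with $w_k=k^\delta\alpha_k$, gives

$$\|x_k-x_*\|\le\sum_{i\ge k}\alpha_iR_i=O(k^{-\delta}\log k),$$

contradicting Proposition 6.1. ∎

## 7. Final remarks

For the standard instance, Corollary 5.1 shows that a poll law which handles all functions (8) also handles any number of steps of positive density. What decides the matter is the distribution of the poll lengths. Uniformly random directions of unit or Gaussian length are not enough.

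Our positive results say nothing about a step that has density zero at the limit point, such as a cusp; the covering step of [2] does handle cusps. The necessity of (T) was proved for the standard instance, with the forcing function evaluated at $\alpha_k$ as in the preprint [13]. We have not determined the criterion when it is evaluated at the length of the trial step. We also do not know whether Theorem 6.1 extends to three or more semialgebraic steps. There a higher step can act as a constraint, and the descent estimate (3) is lost.

## Appendix A

We prove Theorem 5.1. Constants in this appendix depend only on $n$ and the law of $R$. Here $d=Ru$, with $u$ uniform on the unit sphere and independent of $R$.

**Stages.** Put $\eta=2^{-n-2}$, and fix a power of two $\Lambda\ge4$ so large that

$$\mathbb P(R\le\sqrt n/\Lambda)+\mathbb P(R>\Lambda/4)\le\eta,\qquad\mathbb P(e_1^\top d\le-4/\Lambda,\ R\le\Lambda/4)\ge\tfrac13. \tag{11}$$

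Fix $\bar t$ with $\mu(\bar t)>0$ and, if $\mathbb ER=\infty$, also $\mu(\bar t)\ge2\mu(2\Lambda)$.

Let $r_j=2^{-j}$ and $Z_j=(r_j/2,r_j]$ for $j\ge0$. We will choose nonincreasing sequences $a_j,b_j\in2^{\mathbb Z}$, both $o(r_j)$, and $\phi$ such that

$$a_j\le\phi'\le4a_j\quad\text{almost everywhere on }Z_j.$$

Put $t_j=r_j/(4\Lambda a_j)$. Take $J\ge2$ so large that $b_j\le r_j/\Lambda$ and $t_j\ge\bar t$ for all $j\ge J$. Start from $x_0=r_Je_1$ and $\alpha_0=b_J$, and write $y_k=e_1^\top x_k$.

An iteration with $y_k\in Z_j$ is *short* if $\alpha_kR_k\le r_j/4$, and *long* if $r_j/4<\alpha_kR_k\le2$. Otherwise all its poll points are infeasible. It is *bad* if it is long, or if it is a short success with $\alpha_k\ge b_{j+1}$. Let $\zeta$ be the first $k$ such that iteration $k-1$ is bad or $\|x_k\|>1/2$.

By induction, for $k<\zeta$ the numbers $y_k$ are positive and nonincreasing, and $\alpha_k\le b_j$ when $y_k\in Z_j$. Indeed, a short success that is not bad ends in $Z_j\cup Z_{j+1}$ with $\alpha_{k+1}\le b_{j+1}$. It follows that, before $\zeta$, every iteration with $R_k\le\Lambda/4$ is short. All poll points of a short iteration are feasible and lie on the upper step.

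*Stage $j$* is the interval of indices $k<\zeta$ with $y_k\in Z_j$. Whether $k$ belongs to it is determined by $\mathcal F_k$. We call $\alpha_k\in2^{\mathbb Z}$ the *level* of iteration $k$, and let $N_j(\alpha)$ be the expected number of iterations of stage $j$ at level $\alpha$.

**Proposition A.1.** *For $j\ge J$ and $\alpha\in2^{\mathbb Z}$,*

$$N_j(\alpha)\le C\Big[1+\frac{t_j}{\mu(t_j)}\min\Big\{\frac\alpha{a_j},\frac{a_j}\alpha\Big\}^{n+1}\Big].$$

*Proof:* Drop the index $j$. We count only iterations up to a fixed time, so that all expectations are finite; the bounds will not depend on that time. Write $N=S+U$, separating successes from failures. Successes at level $\alpha$ and failures at level $2\alpha$ alternate, so

$$|U(2\alpha)-S(\alpha)|\le1. \tag{12}$$

The same holds for the actual counts on any interval of indices. Put $z_k=y_k-r/2$, and note that $\phi'\le4a$ on $(0,r)$ by convexity.

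*High levels: $\alpha\ge\Lambda a$.* If $R_k\le\Lambda/4$, no poll point gives a decrease above $4a\alpha R_k\le\alpha^2$. Thus $S(\alpha)\le\eta N(\alpha)$ and $N(\alpha)\le2U(\alpha)$. By (12),

$$N(2\alpha)\le2\eta N(\alpha)+2. \tag{13}$$

*Low levels: $\alpha\le a/\Lambda$.* Some poll vector has first component at most $-R_k/\sqrt n$. If $z_k\ge2\alpha/\Lambda$ and $\sqrt n/\Lambda<R_k\le\Lambda/4$, it gives a decrease of at least

$$a\min\{\alpha R_k/\sqrt n,\ z_k\}>a\alpha/\Lambda\ge\alpha^2.$$

So the failures at level $\alpha$ with $z_k\ge2\alpha/\Lambda$ have expected number at most $\eta N(\alpha)$.

Between two failures at level $\alpha$ with $z_k<2\alpha/\Lambda$, there is a success at level $\alpha/2$ that does not end the stage. That iteration satisfies the $\mathcal F_k$-measurable conditions

$$\alpha_k=\alpha/2,\qquad z_k<2\alpha/\Lambda,\qquad\phi(y_k)-\phi(r/2)>\alpha_k^2.$$

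By the second part of (11), any iteration satisfying them ends the stage, through its first poll point, with conditional probability at least $1/3$. The expected number of such iterations is therefore at most $3$.

Hence $U(\alpha)\le\eta N(\alpha)+4$ and $N(\alpha)\le2S(\alpha)+8$ at all low levels. By (12),

$$N(\alpha/2)\le2U(\alpha)+10\le2\eta N(\alpha)+18. \tag{14}$$

*Middle levels: $a/\Lambda\le\alpha\le\Lambda a$.* A success at level $\alpha$ or $\alpha/2$ that does not end the stage lowers $y_k$ by at least $a/(16\Lambda^2)$. By the pathwise form of (12), for any $h>0$ at most $C(1+h/a)$ iterations at level $\alpha$ have $z_k\le h$. Taking $h=r/2$ gives $N(\alpha)\le C(1+t)$. If $\mathbb ER<\infty$, this implies

$$N(\alpha)\le C\big(1+t/\mu(t)\big). \tag{15}$$

If $\mathbb ER=\infty$, take $h=\Lambda^2a$, which accounts for at most $C$ iterations. At any other iteration of level $\alpha$, suppose that $e_1^\top d_k^1\le-R_k/2$ and $2\Lambda<R_k\le t$. The iteration is short, and its first poll point is accepted because

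$$a\min\{\alpha R_k/2,\ z_k\}>a\Lambda\alpha\ge\alpha^2.$$

The direction of $d_k^1$ is independent of $R_k$. So the conditional expected decrease of $y_k$ due to short moves is at least $\alpha(\mu(t)-\mu(2\Lambda))/C\ge a\mu(t)/C$. Short moves lower $y_k$ by at most $r$ during the whole stage, and (15) follows again.

Since $2\eta=2^{-n-1}$, iterating (13) and (14) from (15) proves the proposition. ∎

**Probability of a bad iteration.** An iteration of stage $j$ at level $\alpha$ is long with probability $\mathbb P(r_j/4<\alpha R\le2)$. A short success at this level requires $R_k>\alpha/(4a_j)$. Summing geometric series over $\alpha\in2^{\mathbb Z}$ gives

$$\sum_{r_j/(4R)<\alpha\le2/R}\min\Big\{\frac\alpha{a_j},\frac{a_j}\alpha\Big\}^{n+1}\le C\min\{(R/t_j)^2,\ 1,\ (a_jR)^{-n-1}\}.$$

By Proposition A.1, stage $j$ therefore contains a bad iteration with probability at most $C(A_j+H_j+V_j)$, where

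$$A_j=\sum_{\alpha\le b_j}\mathbb P(r_j/4<\alpha R\le2),$$

$$H_j=\frac{t_j}{\mu(t_j)}\,\mathbb E\min\{(R/t_j)^2,\ 1,\ (a_jR)^{-n-1}\},$$

$$V_j=\mathbb P\Big(R>\frac{b_{j+1}}{4a_j}\Big)\Big[1+\log_2\frac{b_j}{b_{j+1}}+\frac{r_ja_j}{b_{j+1}^2}\Big].$$

**Choice of the function.** We arrange that $\sum_j(A_j+H_j+V_j)<\infty$.

If $\mathbb ER<\infty$, take $\phi(y)=y^3/3$, $a_j=r_j^2/4$, and $b_j=2^{-\lfloor3j/2\rfloor}$. Markov's inequality gives $A_j+V_j\le C2^{-j/2}$. Since $t_j=2^j/\Lambda$,

$$\sum_{j\ge J}H_j\le C\,\mathbb E\sum_j\min\{2^{-j}R^2,2^j\}\le C\,\mathbb ER.$$

Suppose instead that $\mathbb ER=\infty$ and (T) fails. Then $p$ is positive everywhere, and $T^{n+1}p(T)/\mu(T)\to0$ along some sequence $T\to\infty$. The interval $(r_j/(4R),2/R]$ contains $j+3$ powers of two, so

$$A_j\le(j+3)\,\mathbb P\big(R>r_j/(4b_j)\big).$$

Choose a nonincreasing sequence $b_j\le4^{-j}$ such that $A_j\le2^{-j}$.

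Now fix $j$. Clearly $V_j\to0$ as $a_j\to0$. Given $M\ge1$ and $T$, choose the power of two $a_j$ for which $t_j\in[MT,2MT)$. The event $\{R\le T\}$ contributes to $H_j$ at most

$$\frac{t_j}{\mu(t_j)}\cdot\frac{T\mu(T)}{t_j^2}\le\frac1M.$$

Since $p$ is nonincreasing, the event $\{R>T\}$ contributes at most

$$\frac{t_j\,p(T)}{\mu(T)}\int_{\mathbb R^n}\min\{1,(a_j\|x\|)^{-n-1}\}\,dx\le Cr_j^{-n}M^{n+1}\,\frac{T^{n+1}p(T)}{\mu(T)}.$$

Take $M$ large, and then $T$ far along the sequence. In this way we can choose the $a_j$ successively, nonincreasing and at most $4^{-j}$, with $H_j+V_j\le2^{-j}$. Let $\phi(0)=0$ and $\phi'=a_j$ on the interior of $Z_j$. This function is convex, strictly increasing, and Lipschitz.

**Proof of Theorem 5.1.** We first bound the length of the path. At a short iteration $k<\zeta$, condition on $\mathcal F_k$ and $R_k$. A point $x_k+\alpha_kR_ku$ passes the test exactly when $-e_1^\top u>\theta$, for some $\theta\ge0$. Let $\pi=\mathbb P(-e_1^\top u>\theta)$ for uniform $u$.

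The expected length of the move is at most $2n\,\alpha_kR_k\pi$. Considering only the first poll point, the expected decrease of $y_k$ is at least

$$\alpha_kR_k\,\mathbb E[-e_1^\top u\,;\,-e_1^\top u>\theta]\ge\alpha_kR_k\,\pi\,\mathbb E|e_1^\top u|.$$

The short moves before $\zeta$ lower $y_k$ by at most $r_J$ in total, so their expected total length is at most $Cr_J$. If $\zeta<\infty$ and iteration $\zeta-1$ is not bad, this length is at least $1/4$. Hence

$$\mathbb P(\zeta<\infty)\le Cr_J+C\sum_{j\ge J}(A_j+H_j+V_j),$$

which is less than $\epsilon$ for large $J$.

On $\{\zeta=\infty\}$ the path almost surely has finite length. So $x_k\to x_*$, with $\|x_*\|\le1/2$ and $y_*=e_1^\top x_*\ge0$. Suppose that $y_*>0$, and let $a>0$ be the right derivative of $\phi$ at $y_*/2$. Iteration $k$ succeeds whenever

$$\sqrt n\,\alpha_k/a<R_k\le y_*/(2\alpha_k).$$

Since $\alpha_k\to0$, the conditional probability of failure tends to zero. By (LLN), so does the proportion of failures. This forces $\alpha_k\to\infty$, a contradiction.

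Thus $y_*=0$ almost surely on $\{\zeta=\infty\}$. On this event $f_\phi(x_k)=\phi(y_k)\to0$, whereas $f_\phi(x_*)=-1$. ∎
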